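# A SHORT PROOF OF ROCKAFELLAR'S LOCAL BOUNDEDNESS THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $X$ be a real normed space with dual $X^*$. We regard $X$ as a subspace of its bidual $X^{**}$, and we use $\langle v,x^*\rangle$ for the pairing of $v\in X^{**}$ with $x^*\in X^*$.

For a multivalued mapping $T:X\to X^*$, the *graph* $G(T)$ consists of the pairs $(u,u^*)$ with $u^*\in T(u)$. Its projections on $X$ and $X^*$ are the *domain* $D(T)$ and the *range* $R(T)$. The mapping is *monotone* if every pair $(y,y^*)\in G(T)$ satisfies

$$\langle u-y,\;u^*-y^*\rangle\ge 0\qquad(\forall\,(u,u^*)\in G(T)),\tag{1.1}$$

and *maximal monotone* if, moreover, no other pair in $X\times X^*$ does so. It is *locally bounded* at $x$ if it carries some neighborhood of $x$ into a bounded subset of $X^*$.

The purpose of this note is to derive the following theorem of R. T. Rockafellar [7, Theorem 1] directly from the Hahn–Banach theorem and the uniform boundedness principle. (Interiors and closures refer to the norm topology, and conv stands for convex hull.)

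**THEOREM 1.** *Let $T:X\to X^*$ be a maximal monotone operator on a Banach space $X$, and assume at least one of the following:*

(a) $\operatorname{int}(\operatorname{conv}D(T))\neq\emptyset$;

(b) *$X$ is reflexive, and $T$ is locally bounded at some point of $D(T)$.*

*Then $\operatorname{int}D(T)$ is nonempty, convex, and dense in $\operatorname{cl}D(T)$. The points of $\operatorname{cl}D(T)$ at which $T$ is locally bounded are exactly the points of $\operatorname{int}D(T)$.*

One consequence is the surjectivity criterion of [7, Corollary 1.6].

**COROLLARY 1.1.** *A maximal monotone operator $T$ on a reflexive Banach space $X$ has $R(T)=X^*$ if and only if $T^{-1}$ is locally bounded at every point of $X^*$.*

Both statements are proved in Section 3.

In case (a), Rockafellar passes through an auxiliary theorem on locally convex spaces, which we neither use nor reprove. His argument rests on the extension theorem of H. Debrunner and P. Flor [4]. R. R. Phelps [6, Lemma 1.7 and Theorem 1.9] gives a shorter version for Banach spaces, with the extension theorem obtained from Brouwer's fixed-point theorem. The shortest treatments known to us use the Fitzpatrick function of $T$ together with continuity or duality theorems for convex functions; see S. Simons [11], J. M. Borwein [2], and M. D. Voisei [13, Theorems 2 and 5].

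In case (b), the proofs known to us need two further theorems. The first is that $\operatorname{cl}D(T)$ is convex when $X$ is reflexive [8]. (This can fail in other spaces, as R. I. Boţ [3] has shown, building on a construction of W. Yang.) The second is the theorem of E. Bishop and Phelps [1] on the density of support points. It is used both in [7] and in L. Veselý's refinement [6, Theorem 1.14]. Voisei [13, Theorem 8] replaces it by the maximal monotonicity of normal cone operators.

The simplification offered here is that a single separation of two explicit convex sets serves for the whole theorem. The resulting inequality (2.1) reduces (b) to (a) by two substitutions, so that both of the further theorems drop out. The same inequality produces the elements of $T(x)$ that are needed at interior points and at boundary points. No fixed-point theorem, compactness argument, conjugate function, or earlier result on monotone operators is required. Reflexivity is used once, to know that a certain element of $X^{**}$ lies in $X$.

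Several of the devices are borrowed, although all are proved below. Convex combinations of the triples $(u,u^*,\langle u,u^*\rangle)$, and Lemma 1 concerning them, are basic to Simons's book [10]. The closest precedents for our separation are the Fenchel duality argument of Simons and C. Zălinescu [12] and the sandwich arguments of [2]. Lemma 2 adapts a familiar sequential proof of local boundedness (see [5], and [14, Proposition 26.4] for the normalization). The ideas of exhausting the graph by pieces with bounded range, and of finding a half-line in $T(z)$ at a boundary point $z$, come from [7].

## 2. GENERAL EXTENSION THEOREM

The result of this section requires neither completeness of $X$ nor maximality of $T$.

**THEOREM 2.** *Let $T:X\to X^*$ be a monotone operator on a normed space $X$, and let $k$ be a number such that $k>\|z^*\|$ for at least one pair $(z,z^*)\in G(T)$. Then for each $x\in X$ there are $y^*\in X^*$ and $v\in X^{**}$ such that $\|y^*\|\le k$ and*

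$$\langle u-x,\;u^*-y^*\rangle\ \ge\ k\|v\|+\langle v,u^*\rangle\qquad(\forall\,(u,u^*)\in G(T)).\tag{2.1}$$

The right side of (2.1) is nonnegative when $\|u^*\|\le k$. To that extent, the theorem is of Debrunner–Flor type (compare [7, Lemma 1]). The vector $v$ lets us keep control of the rest of the graph as well.

Monotonicity enters the proof through one identity.

**LEMMA 1.** *Let $T$ be monotone, and define $H\subset X\times X^*\times\mathbb R$ by*

$$H=\operatorname{conv}\{(u,u^*,\langle u,u^*\rangle)\mid (u,u^*)\in G(T)\}.$$

*Then $\alpha\ge\langle a,a^*\rangle$ for every $(a,a^*,\alpha)\in H$.*

*Proof.* If $(a,a^*,\alpha)$ is the convex combination of the triples $(u_i,u_i^*,\langle u_i,u_i^*\rangle)$ with weights $\lambda_i$, then

$$\alpha-\langle a,a^*\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle u_i-u_j,\;u_i^*-u_j^*\rangle\ge0.\qquad\blacksquare$$

*Proof of Theorem 2.* After a translation in $X$, we may take $x=0$. The set

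$$W=\{(a,a^*,\alpha)\mid \|a^*\|<k,\ \ \alpha<-k\|a\|\}$$

is nonempty, open, and convex. Its points satisfy $\alpha<\langle a,a^*\rangle$, so it misses $H$. By the Hahn–Banach separation theorem, some continuous linear functional $L$ on $X\times X^*\times\mathbb R$ satisfies $L(w)<L(h)$ for all $w\in W$ and $h\in H$. Write

$$L(a,a^*,\alpha)=t\alpha-\langle a,y^*\rangle-\langle v,a^*\rangle\qquad(t\in\mathbb R,\ y^*\in X^*,\ v\in X^{**}).$$

The point $(z,z^*,\langle z,z^*\rangle)$ of $H$ can be moved into $W$ by lowering its last coordinate. Hence $t>0$, and we may normalize so that $t=1$. Then

$$\sup_W L=\sup_{a\in X}\bigl(-k\|a\|-\langle a,y^*\rangle\bigr)+k\|v\|.$$

Since this is finite, we have $\|y^*\|\le k$ and $\sup_W L=k\|v\|$. Therefore $L(u,u^*,\langle u,u^*\rangle)\ge k\|v\|$ for all $(u,u^*)\in G(T)$, which is (2.1). ∎

**COROLLARY 2.1.** *Let $T$ be a maximal monotone operator on a normed space $X$, and suppose that $T$ is locally bounded at a point $z\in\operatorname{cl}D(T)$. Then $z\in D(T)$. If $X$ is reflexive, then $z\in\operatorname{int}D(T)$.*

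*Proof.* Choose $r>0$ and $M>0$ so that

$$\|u^*\|\le M\quad\text{whenever }(u,u^*)\in G(T)\text{ and }\|u-z\|<4r.\tag{2.2}$$

Let $\|x-z\|<r$, and apply Theorem 2 with $k=2M$. For the pairs in (2.2), inequality (2.1) gives $3M\|u-x\|\ge M\|v\|$. Such pairs exist with $u$ arbitrarily close to $z$, and so

$$\|v\|\le3\|z-x\|.\tag{2.3}$$

It suffices to show that $x\in D(T)$ if either $x=z$ or $X$ is reflexive. In both cases $v\in X$, the first because (2.3) gives $v=0$. Put $y=x+v$. Subtracting $\langle v,u^*-y^*\rangle$ from both sides of (2.1), we obtain

$$\langle u-y,\;u^*-y^*\rangle\ \ge\ (k-\|y^*\|)\,\|v\|\ \ge\ 0\qquad(\forall\,(u,u^*)\in G(T)).\tag{2.4}$$

By maximality, $(y,y^*)\in G(T)$. By (2.3), $\|y-z\|<4r$, so that $\|y^*\|\le M$. Substituting $(u,u^*)=(y,y^*)$ in (2.4) now yields $0\ge M\|v\|$. Thus $v=0$ and $x=y\in D(T)$. ∎

*Remark.* Suppose that $X$ is reflexive and $T$ is maximal. Then Theorem 2 amounts to the known solvability of a variational inequality for $T^{-1}$ over a ball (see [9]). It also yields the convexity of $\operatorname{cl}D(T)$ proved in [8], although we shall not need this. Indeed, let $x=\sum\lambda_iu_i$ be a convex combination with $(u_i,u_i^*)\in G(T)$, and let $k>m=\max\|u_i^*\|$. Averaging (2.1) over these pairs gives

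$$(k-m)\|v\|\le\sum\lambda_i\langle u_i-x,u_i^*\rangle.$$

Hence $v\to0$ as $k\to\infty$, while $x+v\in D(T)$ as in (2.4).

## 3. PROOFS OF THEOREM 1 AND ITS COROLLARY

Completeness is needed only for the next lemma, which will be applied twice.

**LEMMA 2.** *Let $T:X\to X^*$ be a multivalued mapping on a Banach space $X$, and let $(x_n,x_n^*)$ be a sequence in $X\times X^*$ with $x_n\to x\in\operatorname{int}(\operatorname{conv}D(T))$. Suppose that each pair $(u,u^*)\in G(T)$ satisfies*

$$\langle u-x_n,\;u^*-x_n^*\rangle\ge0\tag{3.1}$$

*for all $n$ beyond some index, which may depend on the pair. Then the sequence $(x_n^*)$ is bounded.*

*Proof.* We may again take $x=0$. Put $c_n=1+\|x_n\|\,\|x_n^*\|$. Inequality (3.1) implies that

$$\langle u,x_n^*\rangle\le\|u-x_n\|\,\|u^*\|+c_n .$$

Therefore the convex cone

$$\{u\in X\mid \sup_n\,\langle u,x_n^*/c_n\rangle<\infty\}$$

contains $D(T)$. It then contains a neighborhood of $0$, and so it is all of $X$. Thus the functionals $x_n^*/c_n$ are pointwise bounded, and the uniform boundedness principle gives a constant $K$ with

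$$\|x_n^*\|\le K\,(1+\|x_n\|\,\|x_n^*\|)\qquad(\forall\,n).$$

As soon as $K\|x_n\|\le\frac12$, it follows that $\|x_n^*\|\le2K$. ∎

*Proof of Theorem 1.* Let $C=\operatorname{int}(\operatorname{conv}D(T))$. This open convex set is nonempty, by assumption in case (a) and by Corollary 2.1 in case (b).

Fix $x\in C$. If $T$ were not locally bounded at $x$, there would be pairs $(x_n,x_n^*)\in G(T)$ with $x_n\to x$ and $\|x_n^*\|\to\infty$. These satisfy (3.1) by monotonicity, contrary to Lemma 2.

Next we show that $x\in D(T)$. For each sufficiently large integer $n$, let $y_n^*$ be the functional given by Theorem 2 with $k=n$. For $(u,u^*)\in G(T)$, inequality (2.1) shows that

$$\langle u-x,y_n^*\rangle\le\langle u-x,u^*\rangle\quad\text{whenever }n\ge\|u^*\|.\tag{3.2}$$

By Lemma 2 with $x_n=x$, the sequence $(y_n^*)$ is bounded. Hence $p(w)=\limsup_n\langle w,y_n^*\rangle$ is a continuous sublinear functional on $X$, and by the Hahn–Banach theorem it majorizes some $x^*\in X^*$. From (3.2),

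$$\langle u-x,x^*\rangle\le p(u-x)\le\langle u-x,u^*\rangle\qquad(\forall\,(u,u^*)\in G(T)),$$

so $x^*\in T(x)$ by maximality.

We now have $C\subset D(T)$, and therefore $C=\operatorname{int}D(T)$. A convex set with interior points lies in the closure of its interior, so $D(T)\subset\operatorname{conv}D(T)\subset\operatorname{cl}C$. Hence $\operatorname{cl}C=\operatorname{cl}D(T)$.

Finally, suppose that $T$ is locally bounded at a point $z\in\operatorname{cl}D(T)\setminus C$. Corollary 2.1 provides some $z^*\in T(z)$. Separating $z$ from $C$, we get a nonzero $e^*\in X^*$ with $\langle z-u,e^*\rangle\ge0$ for all $u\in\operatorname{cl}C$. For every $\lambda\ge0$ and $(u,u^*)\in G(T)$,

$$\langle u-z,\;u^*-z^*-\lambda e^*\rangle=\langle u-z,\;u^*-z^*\rangle+\lambda\langle z-u,e^*\rangle\ge0 .$$

By maximality, $z^*+\lambda e^*\in T(z)$ for all $\lambda\ge0$. This contradicts local boundedness at $z$. ∎

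*Proof of Corollary 1.1.* Since $X^{**}=X$, the inverse $T^{-1}$ is a maximal monotone operator on $X^*$, with nonempty domain $R(T)$. If $R(T)=X^*$, case (a) of Theorem 1 shows that $T^{-1}$ is locally bounded everywhere. Conversely, if $T^{-1}$ is locally bounded everywhere, case (b) shows that $R(T)$ is both open and closed, so that $R(T)=X^*$. ∎

## REFERENCES

1. E. Bishop and R. R. Phelps, *The support functionals of a convex set.* Proc. Sympos. Pure Math., Vol. VII, pp. 27–35. Amer. Math. Soc., Providence, R. I., 1963.

2. J. M. Borwein, *Maximal monotonicity via convex analysis.* J. Convex Anal. 13 (2006), 561–586.

3. R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator.* arXiv:2609.13906 (2026).

4. H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen.* Arch. Math. 15 (1964), 445–447.

5. P. M. Fitzpatrick, P. Hess, and T. Kato, *Local boundedness of monotone-type operators.* Proc. Japan Acad. 48 (1972), 275–277.

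6. R. R. Phelps, *Lectures on maximal monotone operators.* arXiv:math/9302209 (1993).

7. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators.* Michigan Math. J. 16 (1969), 397–407.

8. ———, *On the virtual convexity of the domain and range of a nonlinear maximal monotone operator.* Math. Ann. 185 (1970), 81–90.

9. ———, *On the maximality of sums of nonlinear monotone operators.* Trans. Amer. Math. Soc. 149 (1970), 75–88.

10. S. Simons, *Minimax and monotonicity.* Lecture Notes in Math., Vol. 1693. Springer, Berlin, 1998.

11. ———, *Dualized and scaled Fitzpatrick functions.* Proc. Amer. Math. Soc. 134 (2006), 2983–2987.

12. S. Simons and C. Zălinescu, *A new proof for Rockafellar's characterization of maximal monotone operators.* Proc. Amer. Math. Soc. 132 (2004), 2969–2972.

13. M. D. Voisei, *The local equicontinuity of a maximal monotone operator.* arXiv:1410.3328 (2014).

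14. E. Zeidler, *Nonlinear functional analysis and its applications. II/B: Nonlinear monotone operators.* Springer, New York, 1990.
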